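# The value of spectral bounds in gradient algorithms: competitive ratios against conjugate gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient algorithms for a symmetric positive-definite system $Ax=b$ can reproduce the worst-case asymptotic rate of conjugate gradients. We compare the two methods on each individual problem. An algorithm whose step-sizes do not depend on the tolerance is called $c$-competitive if, for every dimension, problem and tolerance, it needs at most $c$ times as many iterations as conjugate gradients, plus a constant that may depend on the spectral bounds $m$ and $M$. Working in exact arithmetic and counting iterations only, we determine the order of the best $c$, as a function of $\rho=M/m$, in three situations. (i) If the step-sizes may use the spectral decomposition of the initial gradient, every $c>1$ is attainable. (ii) If they may use only $m$, $M$ and the Krylov vectors generated so far, the best $c$ is of order $\rho^{1/4}$. (iii) For a single algorithm that uses the Krylov vectors alone, and must therefore estimate $m$ and $M$, the best possible growth of $c$ is $\rho^{1/2}$. The lower bounds hold for all adaptive and randomized rules of these kinds. The upper bounds in (i) and (ii) rest on a coupling of determinantal measures on the spectrum.

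## 1 Introduction and motivation

For $A$ a symmetric positive-definite $n\times n$ matrix with spectrum in $[m,M]$, a gradient algorithm solves $Ax=b$ through the iterations
$$x_{k+1}=x_k-\gamma_kg_k,\qquad g_k=Ax_k-b,\qquad k=0,1,\dots\tag{1}$$
A long line of work asks how close a good choice of the scalars $\gamma_k$ can bring (1) to the methods of Conjugate Gradients (CG) [9] and Conjugate Residuals (CR). Chebyshev step-sizes [20] attain the worst-case bound of these methods at a prescribed iteration. Infinite sequences with a suitable limiting distribution attain its asymptotic rate [6, 15]; see also [1]. Pronzato, Zhigljavsky and Bukina [16] showed that the bounds $m$ and $M$ required by such sequences can be estimated consistently from moments produced by the algorithm.

These comparisons are made with the behavior of CG and CR on their hardest problems. On a given problem both methods can be much faster, because they adapt to the eigenvalues and to the sizes of the components of $g_0$ [3]. Adaptive rules such as those of [2, 7] try to capture part of this effect. Generic superlinear convergence has recently been established for cyclic steepest descent with long enough cycles [8] and disproved for the Barzilai–Borwein method [11], but such results concern particular rules. The lower bounds available for whole classes of algorithms are of worst-case type. They concern matrices with spectrum in a given set [4, 14], or predetermined step-sizes on smooth convex functions [13, 19].

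We ask instead by what factor the best gradient algorithm can be slower than CG or CR *on the same problem*. This is a competitive ratio in the sense of [17], and we know of no earlier result that determines it. With $\rho=M/m$, the answer depends on the information available.

| Information used by the step-sizes | Best competitive ratio | Results |
|---|---|---|
| spectral decomposition of $g_0$ | any $c>1$ | Th. 1 |
| $m$, $M$ and the Krylov vectors seen so far | of order $\rho^{1/4}$ | Th. 2 and 3 |
| the Krylov vectors only (one algorithm for all $\rho$) | of order $\rho^{1/2}$ | Th. 2 and 4 |

Thus the restriction to gradient directions costs almost nothing by itself. The loss comes from having to take irreversible steps before the spectrum is known. Moreover, estimated spectral bounds cannot replace known ones in this comparison.

Arithmetic is exact throughout, the step-sizes may not depend on the tolerance, and only iterations are counted. The algorithms of Sect. 5 are designed to show that the lower bounds have the right order, and we make no claim about their storage requirements or numerical stability. The proofs are collected in Sect. 6.

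## 2 Spectral measures and competitive ratios

Let $0<m<M$, and let $\mathcal P(m,M)$ be the class of all problems $(A,b,x_0)$, of any dimension, such that the spectrum of $A$ lies in $[m,M]$ and $g_0\neq0$. As in [16], $\nu_0$ denotes the probability measure that gives to each eigenvalue the squared norm of the corresponding component of $g_0/\|g_0\|$. Its moments are $\mu_i=(A^ig_0,g_0)/(g_0,g_0)$. We have $g_k=P_k(A)g_0$ and
$$R_k=\frac{(g_k,g_k)}{(g_0,g_0)}=\int P_k^2\,d\nu_0,\qquad P_k(\lambda)=\prod_{t<k}(1-\gamma_t\lambda).$$
For a finite set $X\subset(0,\infty)$, put $P_X(\lambda)=\prod_{\beta\in X}(1-\lambda/\beta)$. To *apply* a polynomial with real zeros and value 1 at the origin means to take the reciprocals of its zeros as step-sizes.

For a positive measure $\sigma$ with finite support in $(0,\infty)$, define
$$e_r(\sigma)=\min\Big\{\int p^2\,d\sigma:\ \deg p\le r,\ p(0)=1\Big\}.$$
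If $\sigma$ has at least $r$ atoms, the minimizer is the orthogonal polynomial of degree $r$ for $\lambda\,\sigma(d\lambda)$, and its zeros lie in the convex hull of the support. The CR method achieves $R_k^{CR}=e_k(\nu_0)$, and we denote its polynomial by $P_k^{CR}$. For $0<\varepsilon<1$ we write
$$N(\varepsilon)=\min\{k:R_k\le\varepsilon\},\qquad N^{CR}(\varepsilon)=\min\{k:R_k^{CR}\le\varepsilon\}.$$

**Definition 1.** A gradient algorithm is *causal* if, for some fixed $s\ge1$, each real step-size $\gamma_k$ is a function of $k$, of the vectors $x_0,g_0,Ag_0,\dots,A^{k+s}g_0$, and of a random seed independent of the problem.

When the previous step-sizes are non-zero, these vectors carry the same information as $x_0,g_0,\dots,g_k,Ag_k,\dots,A^sg_k$. The definition covers predetermined and random sequences, steepest descent and its relaxed or delayed variants, and the algorithms of [2, 7, 16]. An algorithm designed for a given class $\mathcal P(m,M)$ may of course use $m$ and $M$.

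**Definition 2.** A gradient algorithm, with step-sizes independent of $\varepsilon$, is *$c$-competitive* on $\mathcal P(m,M)$, where $c\ge1$, if there is a constant $B\ge0$ such that
$$\mathbb E\,N(\varepsilon)\le c\,N^{CR}(\varepsilon)+B\tag{2}$$
for all problems in $\mathcal P(m,M)$ and all $\varepsilon\in(0,1)$.

It is essential that $B$ does not depend on the dimension. We shall use two elementary constructions based on the Chebyshev polynomials $C_d$ of the first kind.

**Lemma 1.** *Let $d=\lceil\sqrt\rho\,\rceil$.*

*(i) There is a polynomial $H$ of degree $d$, with $H(0)=1$ and zeros in $[m,M]$, such that $H^2\le1/8$ on $[m,M]$.*

*(ii) For every $\beta\ge m$ there is a polynomial $G_\beta$ of degree $d$, with $G_\beta(0)=1$ and real zeros of which the smallest is $\beta$, such that $|G_\beta|\le1$ on $[0,M]$.*

We call $H$ a *Chebyshev block*. To *complete* a past step of size $1/\beta$ means to take the other $d-1$ steps of $G_\beta$. A completed step amplifies no component of the gradient.

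**Remark 1.** The rate $R_k'=(A^{-1}g_k,g_k)/(A^{-1}g_0,g_0)$, which CG minimizes, lies between $R_k/\rho$ and $\rho R_k$. By Lemma 1(i), both CG and CR gain a factor 8 within any $d$ further iterations. Hence replacing $R_k$ and CR by $R_k'$ and CG in Definition 2 changes $B$ but not $c$. All our statements about competitive ratios therefore hold for CG as well.

We also need some standard facts on Gauss quadrature [18]. After $t$ non-zero steps, the gradients determine $\mu_0,\dots,\mu_{2t}$. These moments show whether $\nu_0$ has at most $t$ atoms. If so, they determine its support $X$, and applying $P_X$ solves the system in at most $t$ further steps; we call this *finishing*. If not, they determine the $t$-point Gauss rule $\nu^{[t]}$, a probability measure with $t$ atoms in $[m,M]$ such that
$$\int p^2\,d\nu^{[t]}=\int p^2\,d\nu_0\qquad\text{whenever }\deg p<t.\tag{3}$$
Its smallest atom $\widehat m_t$ decreases with $t$, and its largest atom $\widehat M_t$ increases.

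## 3 Step-sizes chosen from the spectral measure

A gradient algorithm can match CR at one chosen iteration $k$ by applying $P_k^{CR}$. The difficulty is to do well at all iterations, since $P_k$ must divide $P_{k+1}$, whereas the zeros of $P_k^{CR}$ move with $k$. We therefore replace these zeros by random atoms of the measure.

Let $\sigma$ have finite support in $(0,\infty)$ and at least $r$ atoms. Define a probability distribution on the $r$-element subsets $X$ of its support by
$$\pi_r(X\,|\,\sigma)\ \propto\ V(X)^2\prod_{\beta\in X}\beta^2\sigma(\beta),\tag{4}$$
where $V(X)$ is the Vandermonde determinant.

**Lemma 2.** *If $X$ has distribution (4), then $\mathbb E\,P_X$ is the minimizer in $e_r(\sigma)$, and*
$$\mathbb E\int P_X^2\,d\sigma=(r+1)\,e_r(\sigma).$$

This lemma is known. The first assertion is Heine's formula [18, Sect. 2.2], and both assertions are instances of the identities for volume sampling in least-squares regression [5]. The next lemma follows from Lyons's domination theorem [12], which is stated in Sect. 6.

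**Lemma 3.** *Let $\nu$ have finite support in $(0,\infty)$. For $l=1,\dots,p$, let $S_l$ be a real polynomial and $r_l\ge1$ an integer such that $S_l^2\nu$ has at least $r_l$ atoms. Assume that the spaces $\mathcal V_l=\{S_lq:\deg q<r_l\}$ satisfy $\mathcal V_1\subset\dots\subset\mathcal V_p$. Then there are random sets $X_1\subset\dots\subset X_p$ such that $X_l$ has distribution $\pi_{r_l}(\cdot\,|\,S_l^2\nu)$ for each $l$.*

Together, the two lemmas show that the whole CR trajectory is the mean trajectory of a gradient algorithm.

**Theorem 1.** *Consider a problem in $\mathcal P(m,M)$ for which $\nu_0$ has $n_0$ atoms, and allow the step-sizes to depend on $\nu_0$.*

*(i) There is a random ordering $\beta_0,\dots,\beta_{n_0-1}$ of the atoms such that algorithm (1) with $\gamma_k=1/\beta_k$ satisfies*
$$\mathbb E\,x_k=x_k^{CR},\qquad \mathbb E\,R_k=(k+1)\,R_k^{CR},\qquad k=0,\dots,n_0 .$$

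*(ii) Some deterministic ordering satisfies $R_k\le k(k+1)^2R_k^{CR}$ for $k=1,\dots,n_0$. After insertion of Chebyshev blocks it gives, for all $\varepsilon\in(0,1)$,*
$$N(\varepsilon)\le N^{CR}(\varepsilon)+2\sqrt\rho\,\big[2+\log_2N^{CR}(\varepsilon)\big].$$

*(iii) The factor $k+1$ is best possible. For every $k\ge1$ there is a problem with $R_{k+1}^{CR}=0$ on which every sequence of step-sizes with $R_{k+1}=0$ has $R_k=(k+1)R_k^{CR}>0$.*

In particular, (2) holds for every $c>1$ when $\nu_0$ is known. The algorithm of Th. 1 is not causal, since its very first step is the reciprocal of an exact eigenvalue.

## 4 A lower bound for causal algorithms

The next theorem says that speed on well-conditioned problems has to be paid for on ill-conditioned ones.

**Theorem 2.** *Let $\rho=M/m\ge4$. If a causal gradient algorithm, possibly randomized, is $c_1$-competitive on $\mathcal P(m,2m)$ and $c_2$-competitive on $\mathcal P(m,M)$, then*
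$$c_1c_2\ \ge\ \frac{\sqrt\rho}{3072}.$$

The idea of the proof is the following. For $T$ iterations the algorithm is shown moments that could come from a spectrum in $[m,2m]$. To remain $c_1$-competitive, it must take the equivalent of about $T/c_1$ steps of size $1/m$. The spectrum then turns out to consist of about $2T$ eigenvalues in $[m,2m]$, none of which has been hit, and of a faint part spread over $[3m,M]$. CR can discard its earlier zeros and remove the small eigenvalues in about $2T$ iterations. The gradient algorithm must keep its early steps, which have amplified the faint part, and each of them takes about $\sqrt\rho$ iterations to offset. Hence $(T/c_1)\sqrt\rho\lesssim c_2T$.

Since $\mathcal P(m,2m)\subset\mathcal P(m,M)$, the theorem has two immediate consequences.

**Corollary 1.** *(i) For $\rho\ge4$, no causal algorithm is $c$-competitive on $\mathcal P(m,M)$ with $c<\rho^{1/4}/56$, even if it uses $m$ and $M$.*

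*(ii) If one and the same causal algorithm is $c(\rho)$-competitive on $\mathcal P(1,\rho)$ for every $\rho\ge2$, then $c(\rho)\ge\sqrt\rho/[3072\,c(2)]$ for all $\rho\ge4$.*

**Remark 2.** Independence of the tolerance cannot be dropped from Definition 2. If $\varepsilon$ and $M$ are given, one may take steps of size $1/M$ until the moments show that $R_k^{CR}\le\varepsilon$, and then apply $P_k^{CR}$. This takes at most $2N^{CR}(\varepsilon)$ iterations. The usual step-size rules use $\varepsilon$ only in their stopping test.

**Remark 3.** The problems constructed in the proof have initial gradients with strongly graded components, and one of the two tolerances used is very small. Th. 2 concerns guarantees valid for all problems, and says nothing about typical right-hand sides.

## 5 Prototype algorithms

Both algorithms below are causal with $s=1$, use positive step-sizes, and require one product by $A$ per iteration.

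### 5.1 Known spectral bounds

Put $L=\lceil\frac14\log_2\rho\rceil$. The algorithm works in phases $i=0,1,\dots$, and in phase $i$ it applies a polynomial $q_i$ of degree $2^i$. The accuracy $R^{CR}_{2^l}$ is to be delivered by the product of the $q_h$ with $h$ in the window
$$W_l=\{\max(0,l-L),\dots,l\}.$$
Older polynomials, which were chosen with too little information, are completed.

Each $q_i$ must therefore serve $L+1$ windows at once. Collecting the moments needed for all of them takes about $2^{i+L}$ iterations, and completing the polynomial that has just expired takes about $2^{i-L}\sqrt\rho$. Our choice of $L$ balances these two costs.

For $i\in W_l\cup\{l+1\}$, define
$$S_{l,i}=\prod_{h\in W_l,\ h<i}q_h,\qquad r_{l,i}=2^{l+1}-2^i,\qquad v_{l,i}=e_{r_{l,i}}\big(S_{l,i}^2\,\nu_0\big).$$
Thus $v_{l,i}$ is the best value that window $l$ can still reach at the start of phase $i$.

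**Algorithm I** (phase $i$)

- **I.1** Take $K_i=2^{i+L+1}$ steps of size $1/M$. If $\nu_0$ has at most $K_i$ atoms, finish. Otherwise compute $\nu=\nu^{[K_i]}$.
- **I.2** Draw $X$ from $\pi_{2^i}(\cdot\,|\,S_{i,i}^2\nu)$ and set $q_i=P_X$. Repeat the draw until
$$v_{l,i+1}\le2^{\,l+L+2}\,v_{l,i}\qquad\text{for }l=i,\dots,i+L.\tag{5}$$
Then apply $q_i$.
- **I.3** If $i>L$, complete each step of $q_{i-L-1}$.
- **I.4** Apply $(L+1)(L+2)$ Chebyshev blocks if $i=0$, and $L+1$ blocks if $i>0$.

The draws and tests in I.2 involve only $\nu$. Distribution (4) is determinantal and can be sampled in polynomially many arithmetic operations [10]. Taking instead the first subset that satisfies (5), in some fixed order, gives a deterministic algorithm.

**Theorem 3.** *Each draw in I.2 is accepted with probability at least $1/2$. For every problem in $\mathcal P(m,M)$ and every $\varepsilon\in(0,1)$, whichever subsets satisfying (5) are used, Algorithm I satisfies*
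$$N(\varepsilon)\le34\,\rho^{1/4}N^{CR}(\varepsilon)+6\sqrt\rho\,\big(2+\tfrac14\log_2\rho\big)^2 .$$

With Corollary 1(i), this places the best competitive ratio of causal algorithms between $\rho^{1/4}/56$ and $34\rho^{1/4}$, for every $\rho\ge4$.

### 5.2 Estimated spectral bounds

We now estimate $m$ and $M$ by the extreme Gauss nodes. Put $d_0=1$ and $d_t=\lceil(\widehat M_t/\widehat m_t)^{1/2}\rceil$. Below, $t$ is the total number of steps taken so far. The steps taken in II.2 are called *active*, and $D$ is their current number, initially 0.

**Algorithm II** (one cycle)

- **II.1** While $t\le3(D+1)d_t$, take the step $\gamma_t=2^{-t}/\mu_1$. Before each evaluation of $d_t$, check whether $\nu_0$ has at most $t$ atoms, and finish if it does.
- **II.2** Freeze $D$, $d=d_t$ and the interval $[\widehat m_t,\widehat M_t]$, and use Lemma 1 for this interval. Complete each of the $D$ earlier active steps, apply $D+1$ Chebyshev blocks, and apply $P^{CR}_{(D+1)d}$. Replace $D$ by $(3D+2)d$.

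**Theorem 4.** *Algorithm II uses no prior information on the spectrum, and it is $72\sqrt\rho$-competitive on $\mathcal P(m,M)$ for all $0<m<M$.*

By Corollary 1(ii), no single causal algorithm has a competitive ratio that is $o(\sqrt\rho)$ as $\rho\to\infty$.

## 6 Proofs

### Proof of Lemma 1

(i) Take
$$H(\lambda)=C_d\Big(\frac{M+m-2\lambda}{M-m}\Big)\Big/C_d\Big(\frac{\rho+1}{\rho-1}\Big).$$
The denominator equals $\cosh\big(d\log\frac{\sqrt\rho+1}{\sqrt\rho-1}\big)$, which is at least $\cosh(2d/\sqrt\rho)\ge\cosh2>\sqrt8$.

(ii) Take $G_\beta(\lambda)=C_d(1-2\lambda/\Lambda)$ with $\Lambda=\beta/\sin^2(\pi/4d)$. Its zeros are $\Lambda\sin^2[(2i-1)\pi/4d]$ for $i=1,\dots,d$. It is bounded by 1 in absolute value on $[0,\Lambda]$, and $\Lambda\ge\beta d^2\ge M$. ∎

### Proof of Lemma 2

Let $\Gamma$ and $\Gamma'$ be the Gram determinants in $L^2(\sigma)$ of $\lambda,\dots,\lambda^r$ and of $1,\lambda,\dots,\lambda^r$ respectively, so that $e_r(\sigma)=\Gamma'/\Gamma$. By the Cauchy–Binet formula, $\Gamma$ is the normalizing constant in (4). For an atom $\lambda\notin X$ and $Y=X\cup\{\lambda\}$,
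$$\pi_r(X\,|\,\sigma)\,P_X(\lambda)^2\,\sigma(\lambda)=\frac1\Gamma\,V(Y)^2\prod_{\beta\in Y}\sigma(\beta).$$
Each set $Y$ of $r+1$ atoms arises from $r+1$ pairs $(X,\lambda)$. Summing and using Cauchy–Binet again gives $(r+1)\Gamma'/\Gamma$.

The polynomial $\mathbb E\,P_X$ is proportional to $\sum_XV(X)^2\prod_{\beta\in X}(\lambda-\beta)\beta\sigma(\beta)$. By Heine's formula it is orthogonal, with respect to $\lambda\,\sigma(d\lambda)$, to all polynomials of degree less than $r$. It also equals 1 at the origin, so it is the minimizer. ∎

### Proof of Lemma 3

Let $E$ be a finite set and $\mathcal H$ an $r$-dimensional subspace of $\mathbb R^E$, with a basis given by the columns of a matrix $\Phi$. The determinantal measure of $\mathcal H$ gives each $r$-element set $X\subset E$ the probability $\det(\Phi_X)^2/\det(\Phi^\top\Phi)$, where $\Phi_X$ consists of the rows indexed by $X$.

Lyons [12, Sect. 6] proved that if $\mathcal H\subset\mathcal H'$, then the measure of $\mathcal H$ is stochastically dominated by that of $\mathcal H'$. Equivalently, the two random sets can be coupled so that $X\subset X'$.

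Take for $E$ the support of $\nu$, and let
$$\mathcal H_l=\Big\{\big(\sqrt{\nu(\lambda)}\,\lambda\,v(\lambda)\big)_{\lambda\in E}:\ v\in\mathcal V_l\Big\}.$$
These spaces increase with $l$. We have $\dim\mathcal H_l=r_l$, because a non-zero polynomial of degree less than $r_l$ cannot vanish at all atoms of $S_l^2\nu$. The basis $\sqrt\nu\,\lambda^aS_l$, $1\le a\le r_l$, shows that the determinantal measure of $\mathcal H_l$ is $\pi_{r_l}(\cdot\,|\,S_l^2\nu)$. Draw $X_1$, and then draw each $X_{l+1}$ from its conditional distribution given $X_l$ in the coupling above. ∎

### Proof of Th. 1

(i) Apply Lemma 3 to $\nu_0$, with $S_l=1$ and $r_l=l$ for $l=1,\dots,n_0$. The resulting chain defines an ordering of the atoms for which $P_k=P_{X_k}$. Since $x_k=A^{-1}[P_k(A)g_0+b]$, both identities follow from Lemma 2.

(ii) By (i), the sum $\sum_{1\le k<n_0}R_k/[k(k+1)^2R_k^{CR}]$ has expectation at most 1. Choose an ordering for which the sum is at most 1, and note that $R_{n_0}=0$. Insert two Chebyshev blocks at the start, and one before the $k$-th step of the ordering for each $k=2,4,8,\dots$

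When $k$ steps of the ordering have been taken, $2+\lfloor\log_2k\rfloor$ blocks have been applied. They divide the squared norm of the gradient by at least $8k^3\ge k(k+1)^2$, and each has at most $2\sqrt\rho$ steps. Take $k=N^{CR}(\varepsilon)$.

(iii) Take a set $E$ of $k+1$ eigenvalues, with masses $\nu_0(\lambda)$ proportional to $P_{E\setminus\{\lambda\}}(\lambda)^{-2}$. Then $\int P_X^2\,d\nu_0$ has the same positive value for all $k$-element sets $X\subset E$. By Lemma 2 this value is $(k+1)R_k^{CR}$. Finally, $R_{k+1}=0$ forces $P_{k+1}=P_E$, so that $P_k$ is one of these $P_X$. ∎

### Proof of Th. 2

By rescaling we may assume that $m=1$ and $M=\rho$. Let $B$ be an additive constant valid in (2) for both classes. Fix an integer $j\ge1$ and set
$$T=\lceil4(c_1j+B)\rceil,\qquad K=2(T+s),\qquad D=\lceil4(c_2K+B)\rceil .$$

*(i) A family of problems with the same initial data.* Let $\omega$ be the arcsine distribution on $[1,2]$, and let $F(\lambda)=C_K(2\lambda-3)$. For $u=\cos\theta\in(-1,1)$, the zeros of $F-u$ form the $K$-element set
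$$Z_u=\Big\{\tfrac32+\tfrac12\cos\frac{\theta+2\pi i}{K}:\ i=1,\dots,K\Big\}\subset(1,2).$$
The sets $Z_u$ are pairwise disjoint. The uniform distribution $\omega_u$ on $Z_u$ has the same moments as $\omega$ up to order $K-1$, because $\sum_i\cos[a(\theta+2\pi i)/K]=0$ for $1\le a<K$.

Put $Q_u=P_{Z_u}=(F-u)/(F(0)-u)$. As $K$ is even, we have $F\ge F(3)=F(0)\ge3$ on $[3,\rho]$. Therefore
$$Q_0\ge1\quad\text{and}\quad Q_0/2\le Q_u\le2Q_0\qquad\text{on }[3,\rho].\tag{6}$$

Fix a set $\mathcal U\subset(-1,1)$ with $4T$ elements. Choose $\delta\in(0,1)$ so small that:

- the closed $\delta$-neighborhoods of the points of $\bigcup_{u\in\mathcal U}Z_u$ are disjoint;
- whenever $Z'$ is obtained by moving each point of some $Z_u$, $u\in\mathcal U$, by at most $\delta$, we have $|P_{Z'}|\ge Q_0/4$ on $[3,\rho]$.

The second condition can be met by (6) and continuity.

Let $\tau$ be the uniform distribution on the $D+1$ Chebyshev nodes of $[3,\rho]$. The polynomials $1,\sqrt2C_1,\dots,\sqrt2C_D$, transferred to this interval, are orthonormal for $\tau$. Hence
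$$\max_{[3,\rho]}U^2\le(2D+1)\int U^2\,d\tau\qquad\text{if }\deg U\le D.\tag{7}$$

For $0<w<1/4$ and $u\in\mathcal U$, define
$$\sigma_u=\omega_u+w\,Q_0^{-2}\,\tau .$$
The moments of $\sigma_u$ of orders $0,\dots,K-1$ do not depend on $u$, and its total mass lies in $[1,2]$. Solving a Vandermonde system gives a signed measure $\sigma_*$ on $Z_0$ with these same $K$ moments, and its masses tend to $1/K$ as $w\to0$. Fix $w$ so small that these masses are positive and
$$8Kw<(\delta/3)^{2D}.\tag{8}$$

To each of the measures $\sigma_*$ and $\sigma_u$ we associate a problem with $x_0=0$. Take $A$ diagonal, with the atoms as eigenvalues, and let the entries of $g_0=-b$ be the square roots of the masses. Append an identity block to $A$ and zeros to $g_0$ so that all the problems have the same dimension. Then pass to an orthonormal basis whose first $T+s$ vectors are obtained from $g_0,\dots,A^{T+s-1}g_0$ by Gram–Schmidt orthogonalization.

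The coordinates of these Krylov vectors are given by the Cholesky factor of their Gram matrix, which involves only moments of order at most $K-2$. They are therefore the same in all the problems. For a given seed, so are the step-sizes $\gamma_0,\dots,\gamma_{T-1}$.

*(ii) Three events.* Draw $u$ uniformly from $\mathcal U$, independently of the seed. Each of the following events has probability at least $3/4$.

- **(a)** $N(e^{-2j})\le T$ on the problem $\sigma_*$. This problem belongs to $\mathcal P(1,2)$, so that $R_j^{CR}\le C_j(3)^{-2}\le9^{-j}\le e^{-2j}$. The claim follows from (2) and Markov's inequality.
- **(b)** $N(4w)\le D$ on the problem $\sigma_u$. Here $R_K^{CR}\le\int Q_u^2\,d\sigma_u\le4w$ by (6), and the same argument applies.
- **(c)** No zero of $P_T$ lies within distance $\delta$ of $Z_u$. Indeed, $P_T$ does not depend on $u$, and each of its zeros excludes at most one of the $4T$ values of $u$.

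We fix a seed and a value of $u$ for which all three events occur.

*(iii) The early steps are long.* By (a), there is $t\le T$ such that $\int P_t^2\,d\sigma_*\le2e^{-2j}$. Since $2t<K$,
$$\int P_t^2\,d\omega=\int P_t^2\,d\omega_u\le\int P_t^2\,d\sigma_u=\int P_t^2\,d\sigma_*\le2e^{-2j}.$$
Concavity of the logarithm gives $\int\log|P_t|\,d\omega\le1-j$.

Put $h(\gamma)=\min(1,4|\gamma|)$. If $|\gamma|\le1/4$, then $\log|1-\gamma\lambda|\ge-4|\gamma|$ on $[1,2]$. If $|\gamma|>1/4$, we use the fact that $\int\log|\lambda-\beta|\,\omega(d\lambda)\ge\log(1/4)$ for every $\beta$, and obtain $\int\log|1-\gamma\lambda|\,\omega(d\lambda)\ge-\log16>-3$. In both cases the integral is at least $-3h(\gamma)$. Therefore
$$\sum_{i<T}h(\gamma_i)\ge\frac{j-1}3.\tag{9}$$

*(iv) The early steps do not remove $Z_u$.* Let $P$ be the polynomial of the algorithm on the problem $\sigma_u$ at iteration $N(4w)\le D$. Then $\int P^2\,d\sigma_u\le8w$, so (8) gives $|P(a)|<(\delta/3)^D$ for every $a\in Z_u$.

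On the other hand, $|\beta-a|>\delta$ implies
$$|1-a/\beta|\ge\frac{|\beta-a|}{|\beta-a|+2}\ge\frac\delta3 .$$
Hence $P$ has a zero within distance $\delta$ of each point of $Z_u$. Choose one such zero for each point, and call the resulting set $Z'$.

By (c), these zeros come from steps of index at least $T$. Consequently $P=P_{Z'}U$, where $U(0)=1$, $\deg U\le D$, and $P_T$ divides $U$. Moreover,
$$8w\ge w\int P^2Q_0^{-2}\,d\tau\ge\frac w{16}\int U^2\,d\tau .$$
By (7), $|U|\le U_{\max}:=\sqrt{128(2D+1)}$ on $[3,\rho]$.

*(v) A bounded polynomial has few small zeros.* Bernstein's inequality gives $|U(z)|\le U_{\max}e^{Dg}$ for complex $z$, where $g\ge0$ is defined by
$$\cosh g=\frac{|z-3|+|z-\rho|}{\rho-3}.$$
If $r\ge4$ and $|z|=er$, then $|z-3|\le4r$. Thus $\cosh g\le1+8r/(\rho-3)\le1+32r/\rho$, and so $g\le8\sqrt{r/\rho}$.

Let $n_U(r)$ be the number of zeros of $U$ in $|z|\le r$. As $U(0)=1$, Jensen's formula yields
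$$n_U(r)\le\log U_{\max}+8D\sqrt{r/\rho},\qquad r\ge4 .$$
Since $P_T$ divides $U$, counting zeros with multiplicity gives
$$\sum_{i<T}h(\gamma_i)\le\sum_{U(\beta)=0}\min\Big(1,\frac4{|\beta|}\Big)=\int_4^\infty\frac{4\,n_U(r)}{r^2}\,dr\le\log U_{\max}+\frac{32D}{\sqrt\rho}.$$
Combine this with (9), divide by $j$, and let $j\to\infty$. Since $D/j\to32c_1c_2$ and $\log U_{\max}=O(\log j)$, we obtain $1/3\le1024\,c_1c_2/\sqrt\rho$. ∎

### Proof of Th. 3

*(i) The draws.* Consider phase $i$, with $q_0,\dots,q_{i-1}$ fixed, and let $i\le l\le i+L$. We have
$$\deg S_{l,i}+r_{l,i}=\deg S_{l,i+1}+r_{l,i+1}=\sum_{h\in W_l}2^h<2^{l+1}\le K_i .$$
By (3), both $v_{l,i}$ and $v_{l,i+1}$ can be computed with $\nu=\nu^{[K_i]}$ in place of $\nu_0$. The same inequality shows that $S_{l,i}^2\nu$ has more than $r_{l,i}$ atoms, so that $v_{l,i}>0$.

For $l<i+L$, the quotient $S_{l,i}/S_{l+1,i}$ is either 1 or $q_{l-L}$. Its degree is at most $2^{l+1}=r_{l+1,i}-r_{l,i}$. The spaces $\{S_{l,i}\,q:\deg q<r_{l,i}\}$ therefore increase with $l$. Lemma 3 provides random sets
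$$X_i\subset X_{i+1}\subset\dots\subset X_{i+L},$$
where $X_l$ has distribution $\pi_{r_{l,i}}(\cdot\,|\,S_{l,i}^2\nu)$. Since $r_{i,i}=2^i$, the set $X_i$ is distributed as the draw in I.2. The other sets are needed only for the analysis.

With $q_i=P_{X_i}$, the polynomial $P_{X_l}/q_i$ has degree $r_{l,i+1}$ and equals 1 at the origin. It is thus admissible in the minimum that defines $v_{l,i+1}$. By Lemma 2,
$$\mathbb E\,v_{l,i+1}\le\mathbb E\int S_{l,i}^2P_{X_l}^2\,d\nu=(r_{l,i}+1)\,v_{l,i}\le2^{l+1}v_{l,i}.$$
Markov's inequality shows that (5) fails with probability at most $(L+1)2^{-L-1}\le1/2$.

*(ii) The accuracy after phase $l$.* For the first index $i$ of $W_l$ we have $S_{l,i}=1$ and $r_{l,i}\ge2^l$, so that $v_{l,i}\le R^{CR}_{2^l}$. Using (5) once for each of the at most $L+1$ indices in $W_l$, we get
$$\int\prod_{h\in W_l}q_h^2\,d\nu_0=v_{l,l+1}\le2^{(L+1)(l+L+2)}R^{CR}_{2^l}.$$
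At the end of phase $l$, the other factors of the polynomial of the algorithm are powers of $1-\lambda/M$, completed steps $G_\beta$, and $(L+1)(l+L+2)$ Chebyshev blocks. Factors of the first two kinds are bounded by 1 in absolute value on $[m,M]$, and the blocks absorb the power of 2. Hence $R_t\le R^{CR}_{2^l}$ at the last iteration $t$ of the phase, unless the algorithm has already finished with a zero gradient.

*(iii) The number of iterations.* We use the inequalities $\rho^{1/4}\le2^L\le2\rho^{1/4}$ and $L+1\le2^L$. Up to the end of phase $l$:

- Step I.1, including a possible finish, takes at most $2^{l+L+2}+2^{l+L+1}\le12\rho^{1/4}2^l$ iterations;
- Step I.2 takes fewer than $2^{l+1}\le2\rho^{1/4}2^l$;
- Step I.3 takes at most $2^{l-L}\sqrt\rho\le\rho^{1/4}2^l$;
- Step I.4 takes at most $2\sqrt\rho\,(L+1)(l+L+2)$, which is at most $6\sqrt\rho\,(L+1)^2+2\rho^{1/4}2^l$ because $l\le2L+2^{l-2L}$.

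The total is at most $17\rho^{1/4}2^l+6\sqrt\rho\,(L+1)^2$. Choose $l$ such that $N^{CR}(\varepsilon)\le2^l<2N^{CR}(\varepsilon)$, and note that $L+1\le2+\frac14\log_2\rho$. ∎

### Proof of Th. 4

Let $\bar d=\lceil\sqrt\rho\,\rceil$, so that $d_t\le\bar d\le2\sqrt\rho$. For cycle $i=1,2,\dots$, let $\Delta_i$ be the value of $D+1$ at its start, and put $k_i=\Delta_id$, with $d$ as in II.2. Then $\Delta_1=1$ and
$$3\Delta_i\le\Delta_{i+1}\le3k_i\le3\bar d\,\Delta_i.\tag{10}$$

Let $t$ be the iteration at which II.2 begins in cycle $i$. Since $\widehat m_t$ decreases, induction shows that all earlier active steps have reciprocals at least $\widehat m_t$, so that Lemma 1(ii) applies to them. Since $k_i<t$, (3) shows that $P^{CR}_{k_i}$ is also the minimizer for $\nu^{[t]}$. It is therefore computable, and its zeros lie in $[\widehat m_t,\widehat M_t]$.

Let $Q$ be the product of the factors of all active steps at the end of the cycle. Its degree is less than $t$, so (3) and Lemma 1 give
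$$\int Q^2\,d\nu_0=\int Q^2\,d\nu^{[t]}\le8^{-\Delta_i}\int\big(P^{CR}_{k_i}\big)^2\,d\nu^{[t]}=8^{-\Delta_i}R^{CR}_{k_i}.$$
Since $\mu_1\ge m$, the product of the factors of the waiting steps in II.1 is bounded in absolute value on $[m,M]$ by $\Theta=\prod_{a\ge0}(1+2^{-a}\rho)<\infty$. Put $\Delta_*=\log_8\Theta^2$, which depends only on $\rho$. If $\Delta_i\ge\Delta_*$, the rate at the end of cycle $i$ is at most $R^{CR}_{k_i}$.

By the end of cycle $i$ there have been at most $3\Delta_i\bar d+1$ waiting steps and at most $3\Delta_i\bar d-1$ active steps. A finish at most doubles the count. So cycle $i$ ends, or the algorithm finishes during it, within $12\bar d\,\Delta_i$ iterations.

Let $k=N^{CR}(\varepsilon)$. Let $i$ be the first cycle in which either the algorithm finishes, or both $k_i\ge k$ and $\Delta_i\ge\Delta_*$ hold; it exists by (10). If $i>1$, then $k_{i-1}<k$ or $\Delta_{i-1}<\Delta_*$, and (10) gives $\Delta_i\le3k+3\bar d\,\Delta_*$. This bound also holds for $i=1$. Therefore
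$$N(\varepsilon)\le12\bar d\,\Delta_i\le72\sqrt\rho\,N^{CR}(\varepsilon)+144\,\rho\,\Delta_* .\qquad∎$$
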